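# THE LIMITS OF GAMMA MINIMAX ROBUSTNESS FOR BAYES ESTIMATORS UNDER BOUNDED LOSS

Claude

*Autonomous unpublished manuscript*

Berger (1978) gave conditions under which a Bayes rule with finitely many actions stays $\Gamma$-minimax when the distribution of the observation is $\varepsilon$-contaminated. The extent of this phenomenon is studied for estimation under a bounded, non-decreasing, left-continuous function of the Euclidean error. For any model and prior, a unique and unbounded Bayes estimator is $\Gamma$-minimax for some $\varepsilon>0$ if and only if the loss is eventually constant. For bounded estimators and smooth losses, the dividing line is also located. For a normal mean with a normal prior, the excess risk of the Bayes estimator is bounded from both sides. In that model, the contamination tolerated by a Bayes confidence ball of fixed level tends to zero or to one with the dimension, according as the ratio of prior to error standard deviation is below or above a constant near .36.

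Key Words: $\varepsilon$-contamination, rejection point, randomized estimator, confidence ball.

## 1. INTRODUCTION

A Bayes rule is computed from a sampling model which is seldom believed completely. One way to express the doubt is to allow that, with probability $\varepsilon$, the whole observation comes from an arbitrary distribution which may depend on the parameter. A rule is then judged by its largest Bayes risk over the resulting class $\Gamma_\varepsilon$. Minimax solutions in models of this kind were described by Huber (1965) for tests and by Ritov (1985) for general Bayes problems. Dworczak and Smolin (2026) and Gradwohl (2026) study such a criterion for advice from possibly hostile sources.

One would expect that the Bayes rule must be modified to meet this criterion. Berger (1978) found that it need not be. With finitely many parameter values and actions, and under a condition limiting ties, it is exactly $\Gamma_\varepsilon$-minimax for all $\varepsilon$ up to some $\varepsilon^*>0$. The question considered here is how far that conclusion extends to the estimation of a vector. The loss is a bounded, non-decreasing, left-continuous function of the Euclidean error, and the Bayes estimator is assumed to be unique.

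The answer, in Section 3, depends on the error $R$ beyond which the loss is constant. If the Bayes estimator is unbounded, then $\varepsilon^*>0$ if and only if $R<\infty$, whatever the model and prior. If it is bounded but not constant, and the loss is smooth, then $\varepsilon^*>0$ when $R$ is less than a certain radius of its range and $\varepsilon^*=0$ when $R$ is greater. Both outcomes occur at equality.

Section 2 gives the inequalities behind these results. The last two sections treat a normal mean with a normal prior. Section 4 bounds the amount by which the Bayes estimator misses $\Gamma_\varepsilon$-minimaxity. It also gives a one-dimensional example in which, for small $\varepsilon$, only randomized estimators improve on it. Section 5 bounds $\varepsilon^*$ for confidence balls, gives a condition under which the bounds agree, and finds the limit of $\varepsilon^*$ in high dimensions.

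## 2. NOTATION AND MAXIMUM BAYES RISK

The parameter $\theta\in\mathbb R^p$ has prior $\pi$. The observation $X$ has distribution $F_\theta$ on a measurable space whose points are measurable. $E$ and $P$ refer to this uncontaminated model. $C(m,T)$ is the closed ball with center $m$ and radius $T$, and $\Pi(b)=\pi(C(0,b))$. The action space is $\mathbb R^p$ and the loss is

$$L(\theta,a)=1-g(|\theta-a|).$$

Here $g$ is non-increasing and left-continuous, $g(0)=1$, and $g(t)\to0$ as $t\to\infty$. It is assumed that

$$R=\sup\{t:g(t)>0\}$$

is positive; it may be infinite. Borrowing a term of Hampel (1974), $R$ will be called the *rejection point*.

Rules $\delta(da|x)$ may be randomized. An element $\gamma$ of $\Gamma_\varepsilon$, $0<\varepsilon<1$, draws $\theta$ from $\pi$ and $X$ from $(1-\varepsilon)F_\theta+\varepsilon H_\theta$, where $H$ is any Markov kernel. The Bayes risk is $B(\gamma,\delta)$. This is Berger's class, except that a contaminated distribution keeps its label $\theta$, so the neighborhoods need not be disjoint. Put

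$$\varphi_\delta(\theta,x)=\int g(|\theta-a|)\,\delta(da|x),\qquad u_\delta(\theta)=\inf_x\varphi_\delta(\theta,x),$$

$$W(\delta)=E\varphi_\delta(\theta,X),\qquad U(\delta)=\int u_\delta\,d\pi .$$

The following representation is the customary starting point in contamination problems.

**Lemma 2.1.** $\ \sup_{\Gamma_\varepsilon}B(\gamma,\delta)=1-(1-\varepsilon)W(\delta)-\varepsilon U(\delta)$.

**Proof.** By Fatou's lemma, $\varphi_\delta(\cdot,x)$ is upper semicontinuous. For each rational $q$, the set $\{u_\delta<q\}$ is therefore the union of countably many of the open sets $\{\varphi_\delta(\cdot,x)<q\}$. So $u_\delta=\inf_n\varphi_\delta(\cdot,x_n)$ for some sequence $x_n$, and $u_\delta$ is measurable. Now

$$B(\gamma,\delta)=1-(1-\varepsilon)W(\delta)-\varepsilon\iint\varphi_\delta(\theta,x)H_\theta(dx)\pi(d\theta).$$

The double integral is at least $U(\delta)$. It is at most $U(\delta)+\eta$ when $H_\theta$ is the point mass at the first $x_n$ with $\varphi_\delta(\theta,x_n)<u_\delta(\theta)+\eta$. ||

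The posterior gain $G_x(a)=E[g(|\theta-a|)\mid X=x]$ is upper semicontinuous in $a$ and tends to zero as $|a|\to\infty$. It is assumed throughout that, for almost every $x$, it has a unique maximizer $\delta^*(x)$, with $\delta^*$ measurable. Let $K$ be the support of the distribution of $\delta^*(X)$, and choose the version of $\delta^*$ so that all its values lie in $K$. The Bayes estimator is called *bounded* if $K$ is bounded.

Write $c(\delta)=W(\delta^*)-W(\delta)\ge0$. By Lemma 2.1, the maximum Bayes risk of $\delta^*$ exceeds the $\Gamma_\varepsilon$-minimax risk by

$$\Delta(\varepsilon)=\sup_\delta\{\varepsilon[U(\delta)-U(\delta^*)]-(1-\varepsilon)c(\delta)\}.\tag{2.1}$$

Thus $\delta^*$ is $\Gamma_\varepsilon$-minimax if and only if $\varepsilon\le\varepsilon^*=\lambda^*/(1+\lambda^*)$, where

$$\lambda^*=\inf\left\{\frac{c(\delta)}{U(\delta)-U(\delta^*)}:U(\delta)>U(\delta^*)\right\}\tag{2.2}$$

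and $\varepsilon^*=1$ if $\lambda^*=\infty$.

For a closed ball $C$, the cost of confining the estimate to $C$ is

$$I(C)=E\Big[G_X(\delta^*(X))-\max_{a\in C}G_X(a)\Big].$$

The maximum is measurable, as is seen by approximating $g$ from above by continuous functions. This quantity plays the role of the integrated margin in Berger's equation (4.2). Bounding a penalty by a multiple of the regret, as the next lemma does, is the device behind exact regularization in optimization (Mangasarian and Meyer (1979)).

**Lemma 2.2.** For every rule $\delta$ and closed ball $C$, $c(\delta)\ge I(C)\inf_x\delta(C|x)$. If $K\not\subset C$, then $I(C)>0$. If $K\not\subset C(\theta,T)$, then

$$u_\delta(\theta)\le g(T+)+c(\delta)/I(C(\theta,T)).\tag{2.3}$$

**Proof.** The integrand in

$$c(\delta)=E\int[G_X(\delta^*(X))-G_X(a)]\,\delta(da|X)$$

is non-negative. Restricting the integral to $C$ gives the first assertion. If $K\not\subset C$, then $\delta^*(X)\notin C$ with positive probability, and uniqueness of the maximizer gives $I(C)>0$. Finally, $\varphi_\delta(\theta,x)\le g(T+)+\delta(C(\theta,T)|x)$, and the infimum over $x$ yields (2.3). ||

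The opposite inequality comes from a rule which, very rarely, replaces an extreme estimate by zero.

**Lemma 2.3.** If $K$ is unbounded, then $U(\delta^*)=0$ and, for all $T,b>0$,

$$\Delta(\varepsilon)\ge g(T+b)\{\varepsilon g(b)\Pi(b)-P(|\delta^*(X)|>T)\}.\tag{2.4}$$

**Proof.** The range of $\delta^*$ is unbounded, so $u_{\delta^*}\equiv0$. Put $\eta=g(T+b)$. Let $\delta$ report $\delta^*(x)$ when $|\delta^*(x)|\le T$. Otherwise let it report $0$ with probability $\eta$ and $\delta^*(x)$ with probability $1-\eta$. Then $c(\delta)\le\eta P(|\delta^*(X)|>T)$.

For $|\theta|\le b$, $\varphi_\delta(\theta,x)$ is at least $\eta$ in the first case and at least $\eta g(b)$ in the second. Hence $U(\delta)\ge\eta g(b)\Pi(b)$, and (2.1) gives (2.4). ||

## 3. $\Gamma$-MINIMAX ROBUSTNESS OF BAYES ESTIMATORS

Define

$$d(\theta)=\sup_{a\in K}|\theta-a|,\qquad d_*=\inf\{d(\theta):\theta\in\operatorname{supp}\pi\}.$$

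If $\pi$ has full support, $d_*$ is the radius of the smallest ball containing $K$. If $K$ is unbounded, $d_*=\infty$.

**Definition 3.1.** The loss is *smooth* if $g$ has a bounded continuous derivative on $[0,\infty)$, $g'(0)=0$, and $g'<0$ on $(0,R)$.

**Theorem 3.1.** Under the assumptions of Section 2, the following hold.

(i) If $R<d_*$, then $\varepsilon^*>0$. More precisely,

$$\lambda^*\ge I_0=\inf\{I(C(\theta,R)):\theta\in\operatorname{supp}\pi\}>0.$$

(ii) If $K$ is unbounded and $R=\infty$, then $\varepsilon^*=0$.

(iii) If $K$ is bounded and has more than one point, the loss is smooth, and $R>d_*$, then $\varepsilon^*=0$.

In particular, an unbounded Bayes estimator is $\Gamma_\varepsilon$-minimax for some $\varepsilon>0$ if and only if $R<\infty$.

**Remark 3.1.** The failures in (ii) and (iii) cannot be repaired by choosing another version of the Bayes rule. Any Bayes rule $\delta$ agrees with $\delta^*$ almost everywhere, so its non-randomized values include a dense subset of $K$. In both cases this gives $U(\delta)\le U(\delta^*)$.

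**Remark 3.2.** Under the biweight loss, $g(t)=(1-t^2/R^2)_+^3$, every unbounded Bayes estimator has $\varepsilon^*>0$. Under the similarly shaped reflected normal loss, $g(t)=e^{-t^2/2w}$, every non-constant Bayes estimator has $\varepsilon^*=0$. This is so even if $\pi$ has finite support. A constant Bayes estimator is always $\Gamma_\varepsilon$-minimax, since then $U(\delta)\le W(\delta)\le W(\delta^*)=U(\delta^*)$.

**Proof.** (i) Let $\theta_0\in\operatorname{supp}\pi$. Since $d(\theta_0)>R$, there is $\eta>0$ with $K\not\subset C(\theta_0,R+\eta)$. By Lemma 2.2,

$$I(C(\theta,R))\ge I(C(\theta_0,R+\eta))>0\quad\text{for }|\theta-\theta_0|<\eta .$$

As $|\theta|\to\infty$, dominated convergence gives $I(C(\theta,R))\to W(\delta^*)$. This limit is positive, because a constant estimate in $\operatorname{supp}\pi$ already has positive $W$. Compactness now gives $I_0>0$.

Since $g(R+)=0$, (2.3) shows that $U(\delta)\le c(\delta)/I_0$ for every $\delta$. By (2.2), $\lambda^*\ge I_0$.

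(ii) Fix $\varepsilon>0$ and choose $b$ with $\Pi(b)>0$. Since $g$ is everywhere positive, the right side of (2.4) is positive for large $T$.

(iii) Let $m$ be the midpoint of two distinct points $a_1,a_2$ of $K$. The parallelogram law gives

$$|\theta-m|^2\le d(\theta)^2-|a_1-a_2|^2/4 .$$

So $e(\theta)=d(\theta)-|\theta-m|$ is positive for every $\theta$. Consider $\delta_t=(1-t)\delta^*+tm$.

The function $a\mapsto g(|\theta-a|)$ has a continuous gradient, bounded uniformly in $\theta$ and $a$, and $\delta^*$ is bounded. Hence $W(\delta_t)$ is differentiable in $t\in\mathbb R$. It is maximized at $t=0$, so $c(\delta_t)=o(t)$.

For $0<t<1$ and all $x$, $|\theta-\delta_t(x)|\le d(\theta)-te(\theta)$. Also $u_{\delta^*}(\theta)=g(d(\theta))$. Therefore

$$u_{\delta_t}(\theta)-u_{\delta^*}(\theta)\ge g(d(\theta)-te(\theta))-g(d(\theta))\ge0,$$

and Fatou's lemma gives

$$\liminf_{t\downarrow0}\frac{U(\delta_t)-U(\delta^*)}{t}\ge\int|g'(d(\theta))|\,e(\theta)\,\pi(d\theta).$$

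The integrand is positive on the open set $\{d<R\}$. This set meets $\operatorname{supp}\pi$ because $d_*<R$. So the integral is positive, and (2.2) gives $\lambda^*=0$. ||

For smooth losses and non-constant estimators, only the case $R=d_*<\infty$ remains. The next example shows that no criterion based on $R$, $K$ and $\pi$ alone can decide it.

**Example 3.1.** Let $\pi$ be uniform on $\{-1,0,1\}$. Let $X=\theta$ if $\theta=\pm1$, and let $X$ be a fair random sign if $\theta=0$. Consider the smooth losses given on $[0,1]$ by

$$g_1(t)=1-3t^2+2t^3,\qquad g_2(t)=(1-t^2)^2,$$

with $g_1=g_2=0$ beyond $1$. Here $3G_1(a)=2g(|1-a|)+g(|a|)$. So $G_1(1)=2/3$, $G_1(a)<2/3$ for $a>1$, and $G_1(a)\le1/3$ for $a<0$. For $0<z\le1$,

$$3[G_1(1)-G_1(1-z)]=\begin{cases}g_1(1-z)&\text{if }g=g_1,\\ 4z^3-3z^4&\text{if }g=g_2.\end{cases}$$

Both expressions are positive. By symmetry, under either loss, $\delta^*(X)=X$, $K=\{-1,1\}$, $R=d_*=1$ and $U(\delta^*)=0$.

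Under $g_1$, $G_x(x)-G_x(a)\ge g_1(|a|)/3$ for all $a$ and $x=\pm1$, so $u_\delta(0)\le3c(\delta)$. Inequality (2.3) bounds $u_\delta(\pm1)$ by a fixed multiple of $c(\delta)$. Thus $\varepsilon^*>0$.

Under $g_2$, the estimator $(1-z)X$ has $c\le4z^3/3$ and $U\ge g_2(1-z)/3\ge z^2/3$. Letting $z\downarrow0$ gives $\varepsilon^*=0$.

## 4. BOUNDS FOR THE EXCESS RISK

From here on, $X\sim N(\theta,I_p)$ and $\theta\sim N(0,\tau^2I_p)$. Put

$$v=\tau^2/(1+\tau^2),\qquad s^2=v\tau^2,\qquad Y=vX .$$

Then $Y\sim N(0,s^2I_p)$, and the posterior is $N(Y,vI_p)$. Rules will be written as functions of $Y$. The posterior gain has the form $G(|a-Y|)$. Define

$$D(z)=G(0)-G(z),\qquad Q(T)=E\,D\big((|Y|-T)_+\big),\quad T\in\mathbb R .$$

The symbol $\asymp$ means that the ratio of the two sides stays between positive constants. One consequence of Anderson (1955) will be used: if $Z$ is a centered normal vector, then $|Z+m|$ is stochastically at least as large as $|Z|$ for every $m$.

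**Lemma 4.1.** $D$ is continuous and strictly increasing, so $\delta^*=Y$ and $K=\mathbb R^p$. For all $m$ and $T\ge0$, $I(C(m,T))\ge Q(T)$. As $T\to\infty$,

$$Q(T)\asymp T^{p-4}e^{-T^2/2s^2},\qquad P(|Y|>T)\asymp T^{p-2}e^{-T^2/2s^2}.\tag{4.1}$$

**Proof.** Write $g(t)=P(\rho\ge t)$ for a random variable $\rho\ge0$. Let $Z\sim N(0,vI_p)$ be independent of $\rho$, and put $\ell=(\rho^2-Z_2^2-\dots-Z_p^2)_+^{1/2}$. Then $P(\ell>0)>0$ and $G(z)=P(|Z_1+z|\le\ell)$. If $n$ is the $N(0,v)$ density,

$$D'(z)=E[n(\ell-z)-n(\ell+z)]=2e^{-z^2/2v}E[n(\ell)\sinh(\ell z/v)].$$

This is positive for $z>0$. Since $n'$ is bounded and $\sinh x\ge x$ for $x\ge0$, there are positive constants with

$$k_1\min(z^2,1)\le D(z)\le k_2z^2 .$$

The density of $|Y|$ is proportional to $t^{p-1}e^{-t^2/2s^2}$. The substitution $t=T+x/T$ in the two integrals now gives (4.1). Finally, Anderson's inequality gives $I(C(m,T))=E\,D((|Y-m|-T)_+)\ge Q(T)$. ||

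The next theorem measures the failure in Theorem 3.1(ii). The excess risk is governed by the value of $g$ near the upper $\varepsilon$ point of $|Y|$.

**Theorem 4.1.** Let $T_\varepsilon=s\sqrt{2\log(1/\varepsilon)}$. Fix $p$, $\tau$, $g$ and $0<b<R$. There is $k>0$ such that, for all sufficiently small $\varepsilon$,

$$k\,\varepsilon\,g(T_\varepsilon+b)\le\Delta(\varepsilon)\le\varepsilon\,g(T_\varepsilon-b).$$

**Proof.** Let $T=T_\varepsilon-b$. By (4.1), $Q(T)/\varepsilon\to\infty$, so eventually $\varepsilon/Q(T)\le1-\varepsilon$. Then (2.3) and Lemma 4.1 give

$$\varepsilon U(\delta)\le\varepsilon g(T)+(1-\varepsilon)c(\delta)$$

for every $\delta$. This is the upper bound.

For the lower bound, apply (2.4) with $T=T_\varepsilon+b/2$ and with $b/2$ in place of $b$. By (4.1), $P(|Y|>T)=o(\varepsilon)$. So one may take $k=g(b/2)\Pi(b/2)/2$. ||

The lower bound uses a randomized rule. The familiar remedy for contamination is instead truncation, as in the test of Huber (1965) and the trust regions of Dworczak and Smolin (2026); see also Ritov (1985). In one dimension, truncation is the best that can be done without randomizing. Let $\Delta_0(\varepsilon)$ be the supremum (2.1) restricted to non-randomized rules.

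**Theorem 4.2.** Let $p=1$ and $V(T)=E\,g(T+|\theta|)$. Then

$$\Delta_0(\varepsilon)=\sup_{T\ge0}\{\varepsilon V(T)-(1-\varepsilon)Q(T)\}.$$

So $\delta^*$ is $\Gamma_\varepsilon$-minimax among non-randomized rules for some $\varepsilon>0$ if and only if

$$V(T)=O(T^{-3}e^{-T^2/2s^2})\quad\text{as }T\to\infty.\tag{4.2}$$

**Proof.** The stated supremum is non-negative, as is seen by letting $T\to\infty$. A non-randomized rule with unbounded range has $U=0$ and may therefore be ignored.

Otherwise, let $[m-T,m+T]$ be the smallest closed interval containing the range of $\delta$. By left-continuity, $u_\delta(\theta)=g(T+|\theta-m|)$. Anderson's inequality gives $U(\delta)\le V(T)$, and Lemmas 2.2 and 4.1 give $c(\delta)\ge Q(T)$. Both are equalities when $\delta$ is $Y$ truncated to $[-T,T]$. This proves the formula.

Hence $\Delta_0$ vanishes for some $\varepsilon>0$ exactly when $V/Q$ is bounded on $[0,\infty)$. Since $Q$ is positive and continuous, (4.1) shows that this is equivalent to (4.2). ||

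**Example 4.1.** For $g(t)=(1+t^2)^{-1}$, Theorem 4.1 gives $\Delta(\varepsilon)\asymp\varepsilon/\log(1/\varepsilon)$.

**Example 4.2.** For $g(t)=e^{-t^2/2w}$, Theorem 4.1 gives

$$\Delta(\varepsilon)=\varepsilon^{\,1+s^2/w+o(1)}.$$

If $p=1$, then

$$V(T)=e^{-T^2/2w}E\,e^{-T|\theta|/w-\theta^2/2w}\asymp T^{-1}e^{-T^2/2w},$$

so (4.2) holds exactly when $w<s^2$. In that case, for all small $\varepsilon$, the Bayes estimator is best among non-randomized estimators and yet is not $\Gamma_\varepsilon$-minimax. Every improvement must be randomized, although the uncontaminated distributions are normal. (For the value of randomization against adversarial noise in learning problems, see Blanc (2026).)

## 5. CONFIDENCE BALLS

Let $g$ be the indicator of $[0,R]$, $R<\infty$. An action is now the center of a ball of radius $R$, and the risk is the probability that the ball misses $\theta$. The Bayes ball $C(Y,R)$ has posterior coverage $G(0)$. Theorem 3.1 shows that $\varepsilon^*>0$, and here much more can be said. Define

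$$\lambda_M=\inf_{0<b\le M}\frac{Q(R-b)}{\Pi(b)},\qquad \lambda_\infty=\inf_M\lambda_M,\qquad Q_1=E\,D\big(\sqrt{R^2+|Y|^2}-R\big).$$

**Theorem 5.1.** For every $p$, $\tau$ and $R$,

$$\max\left\{\lambda_\infty,\ \frac{\lambda_R}{1+2Q(0)/Q_1}\right\}\le\lambda^*\le\lambda_R.\tag{5.1}$$

So $\varepsilon^*=\lambda_R/(1+\lambda_R)$ whenever $\lambda_\infty=\lambda_R$. This holds, in particular, if $\lambda_R\le Q(0)$.

**Proof.** Recall that $U(\delta^*)=0$. For $0<b\le R$, let $\delta$ be the projection of $Y$ on $C(0,R-b)$. Then $c(\delta)=Q(R-b)$. The reported ball always contains $C(0,b)$, so $U(\delta)\ge\Pi(b)$. This proves $\lambda^*\le\lambda_R$.

For the lower bounds, let $\delta$ be any rule. The standard averaging argument is used first. Draw a uniformly distributed orthogonal matrix $O$, draw $a$ from $\delta(\cdot|Oy)$, and report $O^{-1}a$. The new rule has $\varphi(\theta,y)=\int\varphi_\delta(O\theta,Oy)\,dO$. Its $c$ is unchanged, its $U$ is no smaller, and its $u$ is rotation invariant. So it may be assumed that $u_\delta(\theta)=u(|\theta|)$.

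Fix $M<\infty$. Let $S$ be the set of $t\in(0,1)$ for which $\{b\in[0,M]:u(b)>t\}$ is non-empty, and let $b_t$ be the supremum of this set. For $y\ne0$, define the quantile function

$$q_y(t)=\sup\big\{z\ge0:\delta(\{a:D(|a-y|)\ge z\}\,|\,y)>t\big\}.$$

Then $c(\delta)=E\int_0^1q_Y(t)\,dt$.

Suppose $u(b)>t$. With $\delta(\cdot|y)$-probability greater than $t$, the center $a$ is within $R$ of the point $-by/|y|$. Every such $a$ satisfies $|a-y|\ge|y|+b-R$. By continuity of $D$, it follows that

$$q_y(t)\ge D\big((|y|+b_t-R)_+\big),\qquad t\in S.$$

Also $\pi\{|\theta|\le M,\ u(|\theta|)>t\}$ is at most $\Pi(b_t)$ for $t\in S$ and is zero for the other $t\in(0,1)$. Therefore

$$c(\delta)\ge\int_SQ(R-b_t)\,dt\ge\lambda_M\int_S\Pi(b_t)\,dt\ge\lambda_M\int_{|\theta|\le M}u_\delta\,d\pi.\tag{5.2}$$

Letting $M\to\infty$ gives $\lambda^*\ge\lambda_\infty$.

Next let $A_y=\{\theta:|\theta|>R,\ \theta\cdot y\le0\}$ and $z(y)=\sqrt{R^2+|y|^2}-R$. If $C(a,R)$ meets $A_y$, then $|a-y|\ge z(y)$. By Anderson's inequality, $\pi(C(a,R))\le\Pi(R)$. Hence, for $y\neq0$,

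$$\tfrac12\int_{|\theta|>R}u_\delta\,d\pi=\int_{A_y}u_\delta\,d\pi\le\int\pi(A_y\cap C(a,R))\,\delta(da|y)\le\Pi(R)\,\delta(\{|a-y|\ge z(y)\}\,|\,y).$$

Multiplying by $D(z(y))$ and averaging over $Y$ gives

$$\int_{|\theta|>R}u_\delta\,d\pi\le2\Pi(R)c(\delta)/Q_1 .$$

Combine this with (5.2) for $M=R$, and use $\lambda_R\Pi(R)\le Q(0)$. The result is $\lambda_RU(\delta)\le(1+2Q(0)/Q_1)c(\delta)$, which completes (5.1).

Finally, $Q(R-b)/\Pi(b)\ge Q(0)$ for $b>R$. So $\lambda_R\le Q(0)$ implies $\lambda_\infty=\lambda_R$. ||

**Example 5.1.** Let $p=1$ and $R=1.96\sqrt v$, which gives the usual 95% Bayes interval. The following values were obtained by numerical integration.

For $\tau=1$, $\lambda_R\approx.021$ and $Q(0)\approx.116$, so $\varepsilon^*\approx.020$. For $\tau=2$, the ratio $Q(R-b)/\Pi(b)$ is smallest over all $b>0$ at a point below $R$, where it is about $.46$. The interval then remains exactly $\Gamma_\varepsilon$-minimax up to roughly 31% contamination.

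In high dimensions the bounds (5.1) differ by at most a constant factor, and they reveal a sharp transition. Let $\psi(z)=(z^2-1)/2-\log z$ and $\psi_+(z)=\psi(\max(z,1))$, and define

$$\Lambda(\tau)=\min_{0<\beta\le1}\left\{\psi\Big(\frac{\beta}{\sqrt{1+\tau^2}}\Big)-\psi_+\Big(\frac{1-\beta}{\tau}\Big)\right\}.\tag{5.3}$$

**Theorem 5.2.** Fix $\tau>0$ and $0<\alpha<1$. In dimension $p$, choose $R$ so that the Bayes ball has posterior coverage $1-\alpha$. Then

$$\liminf_{p\to\infty}\lambda^*/\lambda_R\ge1/3\qquad\text{and}\qquad\lim_{p\to\infty}p^{-1}\log\lambda^*=\Lambda(\tau).$$

There is a constant $\tau_c\in(0,1]$, not depending on $\alpha$, such that $\varepsilon^*\to0$ if $\tau<\tau_c$ and $\varepsilon^*\to1$ if $\tau>\tau_c$. If $\tau<\tau_c$, then $\lambda^*=\lambda_R$ for all large $p$.

**Remark 5.1.** Numerical evaluation of (5.3) gives $\tau_c\approx.36$. The statement $\varepsilon^*\to1$ does not mean that contamination is harmless. The Bayes ball guarantees average coverage only $(1-\varepsilon)(1-\alpha)$. The statement is that, for fixed $\varepsilon<1$ and large $p$, no rule for placing a ball of the same radius guarantees more.

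**Proof.** By the law of large numbers, $R/\sqrt{pv}\to1$, and $|Y|/R\to\tau$ in probability. For the same reason $G(\eta R)\to0$, and hence $D(\eta R)\to1-\alpha$, for each fixed $\eta>0$. Since $D\le1-\alpha$, both $Q(0)$ and $Q_1$ tend to $1-\alpha$. The first assertion follows from (5.1).

For $Z\sim N(0,I_p)$, Cramér's theorem for the chi-square distribution states that

$$p^{-1}\log P(|Z|\le z\sqrt p)\to-\psi(z)\quad(0<z\le1),$$

$$p^{-1}\log P(|Z|>z\sqrt p)\to-\psi_+(z)\quad(z\ge0).$$

Also $D(\eta R)P(|Y|>T+\eta R)\le Q(T)\le P(|Y|>T)$. Letting $p\to\infty$ and then $\eta\downarrow0$ gives

$$p^{-1}\log Q((1-\beta)R)\to-\psi_+\big((1-\beta)/\tau\big),\qquad0\le\beta\le1.$$

The lower tail estimate gives directly

$$p^{-1}\log\Pi(\beta R)\to-\psi\big(\beta/\sqrt{1+\tau^2}\big),\qquad0<\beta\le1.$$

The left sides are monotone in $\beta$ and the limits are continuous. So the convergence is uniform on $[\beta_0,1]$ for every $\beta_0>0$. For $\beta<\beta_0$, the ratio $Q((1-\beta)R)/\Pi(\beta R)$ is at least $Q(R)/\Pi(\beta_0R)$, whose exponential rate tends to infinity as $\beta_0\downarrow0$. Thus $p^{-1}\log\lambda_R\to\Lambda(\tau)$, and the same holds for $\lambda^*$.

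For each $\beta$, the expression in (5.3) is strictly increasing in $\tau$. The minimum is attained, so $\Lambda$ is strictly increasing. It is negative for small $\tau$, as $\beta=1/2$ shows. It is positive for $\tau\ge1$, where the second term vanishes. Let $\tau_c$ be the point at which it changes sign. The limits of $\varepsilon^*$ follow. If $\tau<\tau_c$, then $\lambda_R\to0$ while $Q(0)\to1-\alpha$, and Theorem 5.1 gives $\lambda^*=\lambda_R$ for large $p$. ||

## BIBLIOGRAPHY

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Berger, R. L. (1978). Gamma minimax robustness of Bayes rules. FSU Statistics Report M463, Florida State University.

Blanc, G. (2026). Robust learning with optimal error. arXiv:2604.02555.

Dworczak, P. and Smolin, A. (2026). Robust trust. Working paper.

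Gradwohl, R. (2026). When more advice is worse. arXiv:2612.34306.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* 69, 383–393.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Mangasarian, O. L. and Meyer, R. R. (1979). Nonlinear perturbation of linear programs. *SIAM J. Control Optim.* 17, 745–752.

Ritov, Y. (1985). Robust Bayes decision procedures: gross error in the data distribution. *Ann. Statist.* 13, 626–637.
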